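# The Price of Reliability in Approximate Nearest Neighbor Search: Sharp Cell-Probe Bounds in Large Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kushilevitz, Ostrovsky and Rabani distinguished two guarantees for approximate nearest neighbor search. Under the *weak* one, the query is independent of the coins used to build the data structure. Under the *strong* one, it may depend on them. We determine how many memory probes each guarantee costs at error probability $\delta$, including the leading constant.

For a fixed approximation factor $c>1$ in $d$-dimensional Euclidean space, put $\rho=1-c^{-2}$ and
$$\Phi(\delta)=\frac d2\ln\frac{1-(1-\rho^2)\delta^{2/d}}{\rho^2}.$$
With $s$ memory cells, the weak guarantee costs $\Phi(\delta)/\ln s$ probes, and the strong guarantee costs $\min\{\Phi(0),\,\Phi(\delta)+\ln(1/\delta)\}/\ln s$. This covers every $0\le\delta\le 1/3$, up to a factor $1\pm\eta$ for any fixed $\eta>0$ and an additive $O(\log d\Delta)$.

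We assume $n$ points with coordinates in $\{0,\dots,\Delta\}$, where $\Delta\ge d\gg\log n$, and space a sufficiently large polynomial in $nd\Delta$. A cell must hold a large constant number of points, but far fewer than $n/d$ bits. We also obtain sharp bounds for the Hamming cube when $\ln(1/\delta)\ll d$.

# 1 Introduction

**Motivation.** Kushilevitz, Ostrovsky and Rabani [15] showed that approximate nearest neighbors in high dimension can be found quickly in polynomial space. Their structure, once built successfully, serves every query, even one chosen by an adversary who watched the construction. The search tosses fresh coins, and its error is reduced by repetition. They attribute much of the difficulty of their work to this requirement.

This raises two questions. How fast can the error decrease as the search reads more memory? And does withstanding such an adversary cost anything? We answer both.

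**The problem.** A database $P$ consists of at most $n$ points of $\{0,\dots,\Delta\}^d$. Given a query $q$ in the same set, the search must output a point of $P$ whose distance from $q$ is at most $c$ times the minimum.

We work in the cell-probe model. The data structure has $s\ge2$ cells of $w$ bits. The search adaptively reads at most $t$ cells, and computation is free. The construction and the search share a random string $\omega$, and the search also has private coins. Throughout, $0\le\delta\le1/3$.

- The *weak guarantee* holds if, for every $P$ and $q$, the error probability over all the randomness is at most $\delta$.
- The *strong guarantee* holds if, for every $P$, with probability at least $1/2$ over $\omega$, every $q$ has error probability at most $\delta$ over the private coins.

Our upper bound for the strong guarantee does not use $\omega$, so the constant $1/2$ could be replaced by $1$.

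**Our results.** With $\rho$ and $\Phi$ as in the abstract, define
$$\Psi_{\rm weak}=\Phi(\delta),\qquad \Psi_{\rm strong}=\min\{\Phi(0),\ \Phi(\delta)+\ln(1/\delta)\}.$$
For all $c>1$ and $\eta>0$ there is a constant $K$ with the following property. Suppose that
$$\Delta\ge d\ge K\ln n,\qquad Kd\log_2(\Delta+1)\le w\le \frac n{Kd},\qquad s\ge(nd\Delta)^K. \tag{1}$$
Then the optimal number of probes for Euclidean distances is
$$(1\pm\eta)\frac{\Psi}{\ln s}\ \pm\ K\ln(d\Delta),$$
where $\Psi$ is $\Psi_{\rm weak}$ or $\Psi_{\rm strong}$ according to the guarantee (Theorems 6 and 13). A typical setting is $\Delta=d=n^{0.1}$ and $w=d^2$. The first term dominates when $\min\{d,\ln(1/\delta)\}\gg\ln s\cdot\ln(d\Delta)$. In that range, the formula has three consequences.

1. *Deterministic search* takes asymptotically $d\ln\frac{c^2}{c^2-1}/\ln s$ probes.
2. *The strong guarantee is provably more expensive.* When $\ln(1/\delta)\ll d$, it multiplies the number of probes by $c^4/(2c^2-1)$, which is unbounded in $c$.
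3. *The strong guarantee has a threshold.* Once $\delta\le(2-\rho^2)^{-d/2}$, it costs asymptotically as much as never erring. The weak guarantee has no such threshold.

For the Hamming cube with approximation factor $1+\epsilon$, assume (1) with $\Delta=1$ in place of $\Delta\ge d$, and assume $\ln(1/\delta)\le d/K$. Then the same conclusion holds with
$$\Psi_{\rm weak}=\frac{1+2\epsilon}{\epsilon^2}\ln\frac1\delta,\qquad \Psi_{\rm strong}=\frac{(1+\epsilon)^2}{\epsilon^2}\ln\frac1\delta. \tag{2}$$

The lower bounds hold for every $s$. In particular, in this range a scheme with error $n^{-t}$ needs $n^{\Omega(1/\epsilon^2)}$ cells, even when $t$ is large. The upper bounds count probes only. We do not claim that the computation between probes is fast, and our $K$ is large.

**Related work.** For deterministic search in the cube, Liu [16] proved a lower bound of $d^{1-o(1)}$ probes. Pătraşcu and Thorup [21] and Yin [24] improved it, reaching $\Omega(d/\log\frac{sw}{nd})$. Their bounds are stronger than ours in nearly linear space, but they leave the constant undetermined. Reading all the tables of [15] gives a search that never errs (see [3]).

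For constant error, Andoni, Indyk and Pătraşcu [2] showed that $O(1)$ probes require space $n^{\Omega(1/\epsilon^2)}$. Panigrahy, Talwar and Wieder [20] derived such bounds from expansion. Chakrabarti and Regev [10] showed that $\Theta(\log\log d/\log\log\log d)$ probes are optimal in the cube with polynomial space.

The closest work is by Andoni, Laarhoven, Razenshteyn and Waingarten [4]. They found the sharp space exponent $\rho^{-2}$ for one probe, for two probes with small cells, and in a restricted model of hashing. As far as we know, neither a sharp constant for the near neighbor problem with many adaptive probes, nor the optimal dependence on $\delta$, was known.

Ingber, Courtade and Weissman [13] found that $\ln(1/\rho)$ is the rate needed to compress one random vector for similarity tests with no false negatives. This is our $\Phi(0)/d$, in a setting without a worst-case database or memory probes. Jayram and Woodruff [14] proved bounds of order $\epsilon^{-2}\log(1/\delta)$ for one-way sketches. Newman's simulation [19] of shared coins by private ones suggests an additive $\ln(1/\delta)$, but does not split this cost among probes. See [1] for recent algorithms against adaptive queries.

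**Our methods.** The lower bound combines richness [17] with corruption [23] and sharp isoperimetry. To handle the strong guarantee, we slice each transcript according to its probability under the private coins. Slices above $\delta$ cannot err at all, and slices below $\delta$ carry little weight.

For the upper bound, the search approximates the query by a sum of Gaussian codewords, one per probe, as in successive source coding [22]. Each codeword acts as a spherical filter [4, 8]. Its cell lists a few database points that explain its correlation with the entire database. We find these points by an energy increment argument (compare [11]).

If the listed points are correlated with the query, we recenter, in the spirit of [5]. Otherwise, we shorten the query's residual without changing its component along an undiscovered neighbor. That neighbor becomes harder to miss with every probe, and eventually impossible to miss. The main difficulty is to keep this gain when the center moves.

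**Notation.** We write $|x|$ for the Euclidean norm. Put $u_0=\ln(1/\rho)$, and for $0\le u<u_0$ put
$$E(u)=\frac12\ln\frac{1-\rho^2}{1-\rho^2e^{2u}},\qquad\text{so that}\qquad E'(u)=\frac{\rho^2e^{2u}}{1-\rho^2e^{2u}}.$$
The function $E$ is increasing and convex, with $E(0)=0$. We have $\Phi(\delta)=du$ exactly when $\ln(1/\delta)=dE(u)$, and $\Phi(0)=du_0$.

# 2 A Lower Bound in the Hypercube

We begin with an argument that applies in any metric space. Let $\gamma$ denote the approximation factor.

**Definition 1** *A* test distribution *consists of a probability space $(\Omega,\sigma)$ mapped into the metric space, a radius $r$, a number $\delta_0$, and a random pair $(q,p)$ with both marginals $\sigma$, such that:*

1. *For independent samples $q,p_1,\dots,p_n$ from $\sigma$, with probability at least $0.99$ every $p_i$ is at distance more than $\gamma r$ from $q$.*
2. *The pair $(q,p)$ is at distance at most $r$ with probability at least $1-\delta_0$.*

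*It is* $(a,\beta)$-mixing *if $\beta>0$ and $\Pr[q\in A,\,p\in S]\ge\beta\sigma(A)$ whenever $\sigma(A)\ge e^{-a}$ and $\sigma(S)\ge1/2$.*

Let $\nu$ be the following distribution on pairs $(q,P)$. Choose $i\le n$ uniformly, draw $(q,p_i)$ as the pair in Definition 1, and draw the other database points independently from $\sigma$.

**Lemma 2** *Assume $(a,\beta)$-mixing. If $\sigma(A)\ge e^{-a}$ and $\sigma^n(B)\ge2e^{-n/8}$, then $\nu(A\times B)\ge\frac\beta8\sigma(A)\sigma^n(B)$.*

**Proof:** Let $F(p)=\Pr[q\in A\mid p]$. By mixing, the set where $F<\beta\sigma(A)$ has measure less than $1/2$. By Hoeffding's inequality, all but an $e^{-n/8}$ fraction of the databases have at least $n/4$ points outside this set. These databases include half of $B$. The claim follows from $\nu(A\times B)=\mathbb E_P\big[1_B(P)\frac1n\sum_iF(p_i)\big]$. ■

**Lemma 3** *Let $n\ge50(wt+1)$. Suppose that a test distribution is $(a,\beta)$-mixing and $(a',\beta')$-mixing, where $\beta\ge100(\delta+\delta_0)$ and $\beta'\ge100\delta_0$. Then*

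- *the weak guarantee implies $s^te^{-a}\ge1/10$;*
- *the strong guarantee implies $s^t(\delta e^{-a}+e^{-a'})\ge1/10$.*

**Proof:** Say that the search *rejects* if its output is at distance more than $\gamma r$ from $q$. A correct search rejects if all the points are that far, and does not reject if some point is within $r$.

Consider the strong guarantee. Fix $\omega$ for which it holds on a set $\mathcal P$ of databases of measure at least $1/2$. We may assume that the search makes exactly $t$ probes. A *transcript* $h$ is a sequence of $t$ addresses and $t$ contents. Let $B_h$ be the set of databases in $\mathcal P$ whose memory agrees with $h$. Let $\varphi_h(q)$ be the probability that the search on $q$, when fed the contents in $h$, requests the addresses in $h$ and rejects.

For $P\in\mathcal P$, the rejection probability is $\sum_{h:P\in B_h}\varphi_h(q)$. Moreover,
$$\sum_h\sigma^n(B_h)\le s^t,\qquad \sum_h\varphi_h(q)\le2^{wt}. \tag{3}$$
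Put $A_{h,x}=\{q:\varphi_h(q)>x\}$. Taking $q$ and $P$ independent gives
$$\sum_h\int_0^1\sigma(A_{h,x})\,\sigma^n(B_h)\,dx\ \ge\ 0.49(1-\delta)\ >\ 0.3. \tag{4}$$

By (3), transcripts with $\sigma^n(B_h)<2^{-wt}/100$ contribute at most $0.01$. The others have $\sigma^n(B_h)\ge2e^{-n/8}$. We divide their contribution into four parts.

- Terms with $x<\delta$ and $\sigma(A_{h,x})<e^{-a}$ contribute at most $\delta s^te^{-a}$.
- Terms with $x<\delta$ and $\sigma(A_{h,x})\ge e^{-a}$ contribute at most $8(\delta+\delta_0)/\beta\le0.08$, by Lemma 2. Indeed, $\sum_h\int_0^1\nu(A_{h,x}\times B_h)\,dx$ is the probability under $\nu$ that $P\in\mathcal P$ and the search rejects, which is at most $\delta+\delta_0$.
- Terms with $x\ge\delta$ and $\sigma(A_{h,x})<e^{-a'}$ contribute at most $s^te^{-a'}$.
- The remaining terms contribute at most $8\delta_0/\beta'\le0.08$, again by Lemma 2. Indeed, for $x\ge\delta$, every input in $A_{h,x}\times B_h$ is rejected with probability more than $\delta$. By the strong guarantee, it has no database point within $r$ of the query. Hence $\sum_h\int_\delta^1\nu(A_{h,x}\times B_h)\,dx\le\delta_0$.

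Comparing with (4) proves the second claim.

For the weak guarantee, let $\mathcal P$ contain all databases. For each $\omega$, use the first two estimates on the whole range $0\le x\le1$. They bound the left side of (4) by $0.01+s^te^{-a}+\frac8\beta\Pr_\nu[\text{reject}]$. Averaging over $\omega$ proves the first claim. ■

**Theorem 4** *For all $\epsilon,\eta>0$ there is $K$ such that the following holds. If $d\ge K\ln n$, $n\ge Kwd$ and $\ln(1/\delta)\le d/K$, then $(1+\epsilon)$-approximate search in the Hamming cube requires $t\ln s\ge(1-\eta)\Psi-K$, with $\Psi$ given by (2).*

**Proof:** We may assume $t=O(d)$, so that $n\ge50(wt+1)$. Put $\gamma=1+\epsilon$ and, in this proof, $\rho=1-1/\gamma$. The coefficients in (2) are $\rho^{-2}-1$ and $\rho^{-2}$.

Fix a small $\theta>0$ and put $\bar\rho=\rho+2\theta$. Let $\sigma$ be uniform on the cube, and let $r=(1-\theta)d/2\gamma$. Obtain $p$ from $q$ by flipping each bit independently with probability $(1-\bar\rho)/2$. By Hoeffding's inequality, this is a test distribution with $\delta_0=e^{-\theta^2d/2}\le\delta$.

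Reverse hypercontractivity [18] states that sets of measures $e^{-a}$ and $e^{-b}$ satisfy
$$\Pr[q\in A,\,p\in S]\ge\exp\Big(-\frac{a+2\bar\rho\sqrt{ab}+b}{1-\bar\rho^2}\Big).$$
Thus, for every $a\ge0$, we have $(a,\beta)$-mixing with $\beta=\exp\big(-(\bar\rho\sqrt a+1)^2/(1-\bar\rho^2)\big)$. We get $\beta\ge200\delta$ by taking
$$a=\frac{\bar\rho^{-2}-1}{1+\theta}\ln\frac1\delta-O(1).$$
If this is negative, the theorem is trivial. The same choice with $\delta_0$ in place of $\delta$ gives $a'=\Omega(d)$, which exceeds $a+\ln(1/\delta)$ for large $K$. Now apply Lemma 3, with $\theta$ small in terms of $\epsilon$ and $\eta$. ■

# 3 A Lower Bound in Euclidean Spaces

Fix a small $\theta>0$ and put $\bar\rho=\rho+3\theta$. Define $\bar E$ and $\bar\Phi$ like $E$ and $\Phi$, with $\bar\rho$ in place of $\rho$.

Let $\sigma$ be uniform on the unit sphere in $\mathbb R^d$. Let $(q,p)$ be uniform subject to $\langle q,p\rangle\ge\rho+2\theta$, and define $r$ by $c^2r^2=2-3\theta$. We inscribe the sphere in $[0,\Delta]^d$ and round to the grid. In units of the sphere's radius, rounding moves a point by at most $\sqrt d/\Delta$.

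Before rounding, the pair satisfies $c^2|q-p|^2\le2-4\theta$. Independent points satisfy $|q-p_i|^2\ge2-2\theta$, except with probability $e^{-\Omega(\theta^2d)}$. So for $\Delta\ge d\ge K\ln n$, this is a test distribution with $\delta_0=0$.

We use two known facts.

- On the unit sphere in $\mathbb R^k$, $k\ge7$, the cap $\{v:v_1\ge x\}$ with $0\le x\le1$ has measure between $\frac1k(1-x^2)^{(k-1)/2}$ and $\frac12(1-x^2)^{(k-1)/2}$ (see [6, Chapter 5]).
- Suppose the density of $(q,p)$ is a bounded nondecreasing function of $\langle q,p\rangle$. Among sets of given measures, $\Pr[q\in A,\,p\in A']$ is then maximized by concentric caps (Baernstein and Taylor [7]).

**Lemma 5** *For $d$ large in terms of $\theta$ and $c$, and every $0\le u<\ln(1/\bar\rho)$, this distribution is $\big((d-1)u,\ e^{-d\bar E(u)}/4d\big)$-mixing.*

**Proof:** Let $\sigma(A)\ge e^{-(d-1)u}$. We may assume $\sigma(S)=1/2$. Apply the second fact to $A$ and the complement of $S$. This reduces the claim to the case where $A$ is a cap centered at a unit vector $o$, and $S=\{p:\langle p,o\rangle\le0\}$.

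Put $\kappa=\sqrt{1-e^{-2u}}$, $X=\langle q,o\rangle$ and $Y=\langle q,p\rangle$, and condition on $q\in A$. By the cap estimates, each of the independent events $X\le\kappa$ and $Y\le\bar\rho$ has probability at least $1/2$. We can write
$$\langle p,o\rangle=XY+\sqrt{(1-X^2)(1-Y^2)}\;\xi,$$
where $\xi$ is a coordinate of an independent uniform unit vector in $\mathbb R^{d-1}$. On the two events, $p\in S$ whenever $\xi\le-\xi_0$, where
$$\xi_0=\frac{\kappa\bar\rho}{\sqrt{(1-\kappa^2)(1-\bar\rho^2)}}.$$
Since $1-\xi_0^2=(1-\bar\rho^2e^{2u})/(1-\bar\rho^2)=e^{-2\bar E(u)}$, we have $\Pr[\xi\le-\xi_0]\ge e^{-d\bar E(u)}/d$. ■

**Theorem 6** *For all $c>1$ and $\eta>0$ there is $K$ such that the following holds. If $\Delta\ge d\ge K\ln n$ and $n\ge Kwd$, then $c$-approximate Euclidean search requires $t\ln s\ge(1-\eta)\Psi-K\ln d$, where $\Psi$ is $\Psi_{\rm weak}$ or $\Psi_{\rm strong}$ according to the guarantee.*

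**Proof:** Again we may assume $t=O(d)$. Since $\delta_0=0$, Lemma 5 allows us to take $a'=(d-1)(1-\theta)\ln(1/\bar\rho)$ in Lemma 3. If $\delta=0$, take $a=a'$, and we are done.

Otherwise, put $\delta'=400d\delta$ and write
$$\Phi(\delta)=\frac d2\ln\Big(1+(\rho^{-2}-1)(1-\delta^{2/d})\Big).$$
This shows that $\Phi$ is $(\rho^{-2}-1)$-Lipschitz in $\ln(1/\delta)$. If $\delta'\ge1$, then $\Psi=O(\ln d)$ and there is nothing to prove. If $\delta'<1$, Lemma 5 allows $a=(1-1/d)\bar\Phi(\delta')$, with $\beta=100\delta$. By concavity of the logarithm,
$$\bar\Phi(\delta')\ge\frac{\bar\rho^{-2}-1}{\rho^{-2}-1}\,\Phi(\delta')\ge(1-O(\theta))\Phi(\delta)-O(\ln d).$$
Lemma 3 gives both bounds. ■

# 4 A Matching Data Structure

We use one algorithm, with three choices of parameters, for deterministic search and for the two guarantees.

**Constants.** Assume that $\eta$ is small in terms of $c$, and put $\kappa=\min\{\eta,\rho^2,1-\rho^{2\eta}\}$. Choose $\theta$ sufficiently small in terms of $c$ and $\eta$. Then choose $\tau\le\theta^3$ sufficiently small in terms of $\theta$. Put
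$$B=\lceil2\theta^{-2}\ln(1/\tau)\rceil,\qquad\zeta=\theta\tau/B,\qquad Z=\lceil8/\zeta^2\rceil.$$
The search has $N\le(2u_0+1)/\tau$ *levels*, numbered from $0$. Define
$$k_N=1,\qquad k_i=1+(B+1)Zk_{i+1},\qquad k^*=1+(B+2)Zk_0.$$
The constant $K$ is chosen last.

Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $c$ and $\eta$, and those in $O(\eta)$ only on $c$. We write $O_*(\cdot)$ when they may also depend on $\theta$ and $\tau$.

We regard the points as lying in $\mathbb R^D$, for some $D\ge d$. The remaining parameters are $M$ and $\mu_0,\dots,\mu_{N-1}$. They will satisfy
$$M\le\tau D,\qquad \kappa M\le\mu_i\le(1-\kappa)M,$$
with $M/\ln(nD)$ as large a constant as we need. Put
$$\lambda_i=\sqrt{2\mu_i},\qquad T_i=\lceil\tau D/\mu_i\rceil,\qquad\rho_i=\rho e^{i\tau}.$$
For nonempty $V\subseteq P$, let $L(V)$ be the linear span of the differences of points of $V$. Let $\Pi_V$ be the orthogonal projection onto $L(V)$.

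**Lemma 7** *Let $\mathcal G$ consist of $\lfloor e^M\rfloor$ independent standard Gaussian vectors in $\mathbb R^D$. For each $P$, the following hold together with probability at least $1/2$.*

1. *Every $g\in\mathcal G$ has $|g|^2\le(1+\theta)D$.*
2. *Every $g\in\mathcal G$ and every $W\subseteq P$ with $|W|\le k^*$ satisfy $|\Pi_Wg|^2\le8M$.*
3. *Every halfspace of Gaussian measure $\alpha$ contains a fraction of $\mathcal G$ between $\alpha/2-e^{-(1-\theta)M}$ and $2\alpha+e^{-(1-\theta)M}$.*

**Proof:** The first two claims are union bounds, using $\Pr[\chi_D^2>(1+\theta)D]\le e^{-\theta^2D/8}$ and $\Pr[\chi_k^2>8M]\le2^{k/2}e^{-2M}$.

For the third, we use the relative deviation bounds of Vapnik and Chervonenkis (see [9, Section 5]). For $G$ samples and a class of VC-dimension $v$, with probability $0.9$ every set of measure $\alpha$ has empirical measure between $\alpha/2-O(v\ln G/G)$ and $2\alpha+O(v\ln G/G)$. Here $v=D+1$. ■

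Call such a codebook *good* for $P$. There are at most $2^{(\Delta+1)^d}$ databases. Hence some fixed list of $(\Delta+1)^d+1$ codebooks contains a good one for every database. The search knows this list. From now on, $\mathcal G$ is a good codebook from it.

**Lemma 8** *Let $V\subseteq P$ with $1\le|V|\le1+BZk_0$, let $g\in\mathcal G$, and let $i<N$. There is a set $W=W(V,i,g)$, with $V\subseteq W\subseteq P$ and $|W\setminus V|\le Zk_i$, such that $g'=g-\Pi_Wg$ satisfies*
$$|\langle g',x\rangle|\le\zeta\sqrt M\,|x|\qquad\text{for all }x\in L(W\cup S),\ S\subseteq P,\ |S|\le k_i.$$

**Proof:** Start with $W=V$. As long as adding at most $k_i$ points increases $|\Pi_Wg|^2$ by more than $\zeta^2M$, add them. By Lemma 7(2), this happens at most $Z$ times. At the end, $\langle g',x\rangle=\langle\Pi_{W\cup S}g-\Pi_Wg,x\rangle$, and the first vector on the right has squared length at most $\zeta^2M$. ■

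**The data structure.** One cell holds the index of $\mathcal G$ and an arbitrary database point. For every $V$ as in Lemma 8, there are two tables.

- The *center table* is indexed by a $\theta/8$-net of the part of the affine hull of $V$ within distance $\Delta\sqrt d$ of $V$. For each net point, it holds a nearest database point.
- The *codeword table* is indexed by pairs $(i,g)$. It holds the points of $W(V,i,g)$.

This takes $(nd\Delta)^{O_*(1)}e^M$ cells, each holding at most $k^*$ points.

## 4.1 The Search Algorithm

The search maintains a database point $b$, its distance $\ell=|q-b|$, a set $V$, a level $i$, and a vector $y$. For any point $p$, let $p^\perp$ be $p$ minus its projection on the affine hull of $V$. Put
$$z=q-q^\perp,\qquad R=|q^\perp|,\qquad f=q^\perp-y.$$
We call $f$ the *residual*.

The search reads its initial $b$ and begins an *epoch*. An epoch starts by setting $V=\{b\}$, $\ell_0=\ell$, $i=0$ and $y=0$. It then makes *attempts*, as follows.

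1. Read the center table at a net point within $\theta/8$ of $z$, obtaining $p_0$. Replace $b$ by $p_0$ if $p_0$ is closer to $q$.
   - If $i=0$ and $\ell\le\ell_0/2$, begin a new epoch.
   - Otherwise, if $|\Pi_{V\cup\{p_0\}}q^\perp|>\theta R$, *enlarge* $V$ to $V\cup\{p_0\}$ and begin a new attempt.
2. Repeat $T_i$ times. Choose $g$ uniformly among the *eligible* codewords, those with $\langle g,f\rangle\ge\lambda_i|f|$. Read $W=W(V,i,g)$.
   - If $|\Pi_Wq^\perp|>\theta R$, the probe is *loud*. Enlarge $V$ to $W$, restore $y$ to its value at the start of the attempt, and begin a new attempt. The earlier codeword probes of the interrupted attempt are *discarded*.
   - Otherwise the probe is *quiet*. Add $(\lambda_i|f|/D)\,g'$ to $y$, where $g'=g-\Pi_Wg$.
3. Increase $i$ by one. If $i=N$, stop. Otherwise, begin a new attempt.

The search *stops early* if $\ell=0$, if an epoch is about to make its $(B+1)$-st enlargement, or if more than $\theta D/M$ probes have been discarded. It always outputs $b$.

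By Lemma 7(3) and the Gaussian tail estimate, at least an $e^{-\mu_i-\theta M}$ fraction of the codewords are eligible.

There are $O(\ln d\Delta)$ epochs, each with at most $B+N+1$ attempts. So there is a bound $J=O_*(\ln d\Delta)$ on the number of probes other than quiet ones. The total number of probes is at most
$$\sum_{i<N}T_i+\theta D/M+J. \tag{5}$$

For the analysis, let $p^*$ be a nearest neighbor of $q$, and put $r=|q-p^*|$. Say that $b$ is *wrong* if $\ell>cr$. If $b$ is wrong, it was wrong at all earlier times, and $\ell\ge1$.

The next lemma shows that step 1 makes every instance at least as favorable as the random instance of Section 3.

**Lemma 9** *If $b$ is wrong after the probe in step 1, then $R\ge\frac13(1-\frac1c)\ell$. If the attempt also reaches step 2, then the projection $x$ of $q^\perp$ on the line spanned by $p^{*\perp}$ satisfies*
$$x\in L(V\cup\{p^*\}),\qquad|q^\perp-x|\le r,\qquad|x|\ge(\rho-O(\theta))R.$$

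**Proof:** The choice of $p_0$ gives $|z-p_0|\le|z-p^*|+\theta\ell/4$. Hence
$$\ell\le R+|z-p_0|\le2R+r+\theta\ell/4,$$
which proves the first claim.

Put $F(p)=(R^2+|z-p|^2)^{1/2}$. For every $p$,
$$|q-p|^2=F(p)^2-2\langle q^\perp,p^\perp\rangle,\qquad F(p)^2\ge2R|p^\perp|.$$
If the attempt reaches step 2, then $|\langle q^\perp,p_0^\perp\rangle|\le\theta R|p_0^\perp|$. Therefore $\ell^2\le(1+\theta)F(p_0)^2$. Since $F(p_0)\le F(p^*)+\theta\ell/4$, we get $F(p^*)\ge(1-\theta)\ell>(1-\theta)cr$. It follows that
$$2\langle q^\perp,p^{*\perp}\rangle=F(p^*)^2-r^2\ge(\rho-O(\theta))F(p^*)^2>0.$$
Thus $p^{*\perp}\ne0$ and $|x|\ge(\rho-O(\theta))R$. Finally, $p^{*\perp}\in L(V\cup\{p^*\})$, and $|q^\perp-x|\le|q^\perp-p^{*\perp}|\le r$. ■

**Lemma 10** *The following hold as long as $b$ is wrong.*

*(a) After each probe in step 1 that does not end the epoch, $R=\Omega(\sqrt\tau\,\ell_0)$.*

*(b) Throughout step 2 at level $i$,*
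$$|f|^2\le(e^{-2i\tau}+O(\theta))R^2,\qquad|f-x|^2\le|f|^2-(\rho^2-O(\theta))R^2.$$
*In particular, $\rho R/2\le|f|\le2R$.*

*(c) At a quiet probe, both $\langle g',f\rangle$ and $\langle g',f-x\rangle$ are at least $(1-O(\theta))\lambda_i|f|$.*

*(d) An attempt at level $0$ makes $O(Dr^2/M\ell_0^2)$ quiet probes.*

**Proof:** We use induction on time. The estimates use only the crude bounds $\rho R/2\le|f|\le2R$ to control the size of $f$, so the hidden constants do not grow.

Write $y=y_{\rm old}+y_{\rm new}$, where $y_{\rm old}$ comes from completed levels and $y_{\rm new}$ from the current attempt. Each is a sum of terms $a_jg'_j$ with $a_j\ge0$. At level $i$ there are at most $T_i=O(\tau D/M)$ terms, each with $a_j\le2\lambda_iR/D$. Since $R\le\ell_0$ throughout the epoch and $N\tau=O(1)$,
$$\sqrt M\sum_{\rm new}a_j=O(\tau R),\qquad\sqrt M\sum_{\rm old}a_j=O(\ell_0). \tag{6}$$

Let $W$ be the current $V$, or $V\cup\{p_0\}$, or a set read in the current attempt. Consider an old term, obtained at level $i'<i$ from a set $W_j$. There have been at most $B$ enlargements since then, all at levels above $i'$. So $W\cup\{p^*\}$ has at most $1+(B+1)Zk_{i'+1}=k_{i'}$ points outside $W_j$. Lemma 8 and (6) give
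$$|\langle y_{\rm old},v\rangle|\le O(\zeta)\,\ell_0|v|\qquad\text{for all }v\in L(W\cup\{p^*\}). \tag{7}$$
For the new terms, Lemma 8 with $S=\{p^*\}$ gives
$$|\langle y_{\rm new},x\rangle|\le O(\zeta)R^2. \tag{8}$$

*Proof of (c).* We have $\langle g',f\rangle\ge\lambda_i|f|-\langle\Pi_Wg,\ q^\perp-y_{\rm old}-y_{\rm new}\rangle$, and $|\Pi_Wg|\le\sqrt{8M}$. Each of the three error terms is $O(\theta)\sqrt MR$:

- For $q^\perp$, this holds because the probe is quiet.
- For $y_{\rm old}$, it follows from (7) and (a).
- For $y_{\rm new}$, Lemma 7(2) gives $|\langle\Pi_Wg,g'_j\rangle|=|\langle\Pi_Wg,\ \Pi_Wg_j-\Pi_{W_j}g_j\rangle|\le16M$. Now use (6).

Also $|\langle g',x\rangle|\le\zeta\sqrt MR$. Since $\lambda_i|f|=\Omega(\sqrt MR)$, claim (c) follows.

By (c) and $|g'|^2\le(1+\theta)D$, a quiet probe decreases each of $|f|^2$ and $|f-x|^2$ by at least
$$(1-O(\theta))\,2\mu_i|f|^2/D. \tag{9}$$

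*Proof of (d) and (a).* At level $0$ we have $\ell>\ell_0/2$, so Lemma 9 gives $R=\Omega(\ell_0)$. There $y_{\rm old}=0$, so the constants at this level do not depend on the constant in (a). An attempt at level $0$ starts with $|f-x|^2\le r^2$. By (9), each quiet probe decreases this quantity by $\Omega(M\ell_0^2/D)$. This proves (d).

Completing level $0$ takes $T_0\ge\tau D/M$ quiet probes in one attempt, which forces $r=\Omega(\sqrt\tau\,\ell_0)$. From then on, Lemma 9 gives $R=\Omega(\ell)=\Omega(r)$. This proves (a).

*Proof of (b).* By (9), a completed level multiplies $|f|^2$ by at most $\chi=e^{-2\tau(1-O(\theta))}<1$. At an enlargement, we have $y=y_{\rm old}$, and $q^\perp$ changes by a vector in $L(W)$ of length at most $\ell_0$. By (7), the quantity
$$R^2-|f|^2=2\langle y,q^\perp\rangle-|y|^2$$
changes by $O(\zeta)\ell_0^2$, while $R$ decreases. Consequently, after $j$ enlargements and $i$ completed levels,
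$$R^2-|f|^2\ge(1-\chi^i)R^2-j\cdot O(\zeta)\ell_0^2.$$
By (a), the last term is $O(B\zeta/\tau)R^2=O(\theta)R^2$. This gives the first inequality in (b).

For the second, $\langle q^\perp,x\rangle=|x|^2$ implies $|f-x|^2=|f|^2-|x|^2+2\langle y,x\rangle$. Apply Lemma 9, (7) and (8). ■

**Lemma 11** *The search does not stop early while $b$ is wrong.*

**Proof:** Each enlargement multiplies $R^2$ by at most $1-\theta^2$. By Lemma 10(a), the $j$-th enlargement of an epoch can be called for only if $(1-\theta^2)^{j-1}=\Omega(\tau)$. For small $\tau$, this implies $j\le B$.

Count the epochs backwards, starting with $k=0$ for the current one. Epoch $k$ has $\ell_0\ge2^kr$. By Lemma 10(d), it discards $O(B\min\{\tau,4^{-k}\}D/M)$ probes at level $0$. Only the current epoch can have reached higher levels, where it discards $O(B\tau D/M)$ probes. The total is $O(B\tau\ln(1/\tau))D/M$, which is at most $\theta D/M$ for small $\tau$. ■

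**Lemma 12** *Suppose that $\mu_i\le(1-\rho_i^2)M$. Given any history in which $b$ is wrong, a codeword probe at level $i$ is quiet with probability at most*
$$\pi_i=\exp\big(-(1-O(\theta))\,\mu_iE'(i\tau)\big).$$

**Proof:** The history determines $f$ and $x$. By Lemma 10(b), $|f-x|^2\le(1-\rho_i^2+O(\theta))|f|^2$. By Lemma 10(c), a quiet codeword satisfies
$$\langle g,(I-\Pi_W)(f-x)\rangle\ge(1-O(\theta))\lambda_i|f|$$
for one of at most $n^{k^*}\le e^{\theta M}$ sets $W$.

Since $1-\rho_i^2\ge\kappa$, each of these halfspaces has Gaussian measure at most $\exp(-\mu_i/(1-\rho_i^2)+O(\theta)M)$. As $\mu_i/(1-\rho_i^2)\le M$, Lemma 7(3) gives a bound of the same form on the fraction of $\mathcal G$ in their union. Divide by the eligible fraction, which is at least $e^{-\mu_i-\theta M}$, and use $1/(1-\rho_i^2)-1=E'(i\tau)$. ■

The sequence of quiet and loud outcomes determines the level of every codeword probe. So the probability that a given sequence occurs and $b$ stays wrong is at most the product of the $\pi_i$ over its quiet probes. There are at most $2^{t+1}$ such sequences.

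**Theorem 13** *For all $c>1$ and $\eta>0$ there is $K$ such that the following holds. Let $n,d\ge2$, $\Delta\ge1$, $w\ge Kd\log_2(\Delta+1)$ and $s\ge(nd\Delta)^K$. Then $c$-approximate Euclidean search is possible with $(1+\eta)\Psi/\ln s+K\ln(d\Delta)$ probes, where $\Psi$ is $\Psi_{\rm weak}$ or $\Psi_{\rm strong}$ according to the guarantee.*

**Proof:** It suffices to obtain a factor $1+O(\eta)$. Put $m=(1-\eta)\ln s$. For large $K$, we can afford $(nd\Delta)^{O_*(1)}e^m$ cells.

*Deterministic search.* Take
$$M=m,\qquad\mu_i=(1-\eta)M,\qquad D=\max\{d,\lceil M/\tau\rceil\},\qquad N=\lceil(1+\eta)u_0/\tau\rceil+1.$$
Always choose the first eligible codeword. Lemmas 9–11 do not depend on this choice.

If the output is wrong, then by Lemma 11 the search runs step 2 at level $N-1$. There, Lemma 10(b) gives $\rho^2-O(\theta)\le\rho^{2+2\eta}+O(\theta)$, which is false. So the search never errs. By (5), it makes $(1+O(\eta))du_0/\ln s+O_*(\ln d\Delta)$ probes.

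This proves the theorem when $d=O_*(\ln s)$. In the rest of the proof, we may therefore take $D=d$ and assume $M\le\tau d$.

Put $u=\Phi(\delta)/d$. Deterministic search also suffices for the weak guarantee if $u>(1-2\eta)u_0$, and for the strong guarantee if $\Psi_{\rm strong}=\Phi(0)$. In the remaining strong case, $u+E(u)<u_0$. Since $E(u)\ge uE'(0)$, this implies $u\le(1-\rho^2)u_0$. Thus in both remaining cases $u\le(1-2\eta)u_0$, and $\ln(1/\delta)=dE(u)=O(d)$.

We will use only levels with $i\tau\le(1-\eta)u_0$. These have $1-\rho_i^2\ge\kappa$.

*Parameters for the strong guarantee.* Take $M=m$ and $\mu_i=(1-\rho_i^2)M$. The search chooses codewords with its private coins. The data structure involves no randomness, so an error bound for each query gives the strong guarantee.

*Parameters for the weak guarantee.* Take $\mu_i=(1-\eta)m$ and $M=(1-\eta)m/\kappa$. The codeword table is now too large, so we use rejection sampling with shared coins (compare [12]).

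For each $j\le t$, the string $\omega$ supplies an independent list of $\lfloor e^m\rfloor$ uniform indices into $\mathcal G$. We tabulate only the listed codewords. The $j$-th codeword probe uses the first eligible entry of list $j$, addressed by $j$ and its position in the list. Given the history, this entry is uniform among the eligible codewords.

If a list has no eligible entry, the search stops. This has probability at most $t\exp(-e^{\eta m-\theta M}/2)$, which is at most $\delta/2$ for large $K$.

Lemma 12 applies to both choices of parameters. It remains to make the probability of any other error at most $\delta/2$.

*The case $u\ge\eta$.* Take $N=\lceil(1+\eta)u/\tau\rceil$. By Lemma 11, a wrong output requires $T_i$ quiet probes at every level $i<N$. Comparing a Riemann sum with its integral, the probability of this is at most
$$2^{t+1}\prod_{i<N}\pi_i^{T_i}\le\exp\big(-d\,[E((1+\eta)u)-O(\theta)]\big)\le\delta/2.$$
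Here we used $t\le\theta d$, which holds for large $K$, and $E((1+\eta)u)\ge E(u)+\eta E(\eta)$.

For the weak guarantee, $\sum_iT_i\le(1+O(\eta))du/\ln s+N$. For the strong guarantee,
$$\sum_iT_i\le N+\frac dm\sum_{i<N}\tau\big(1+E'(i\tau)\big)\le N+(1+O(\eta))\frac{d\,(u+E(u))}{\ln s}.$$
The last step uses $u\le(1-\rho^2)u_0$, which bounds $E'$ on the relevant interval in terms of $c$. Since $du=\Phi(\delta)$ and $dE(u)=\ln(1/\delta)$, bound (5) gives the claim.

*The case $u<\eta$.* Here we keep $y=0$ and $i=0$ throughout. Step 2 continues until a loud probe occurs, and there is no limit on discarded probes. The search stops after a total of
$$T=\Big\lceil\frac{(1+\eta)\ln(2/\delta)}{\mu_0E'(0)}\Big\rceil+2J$$
codeword probes.

Lemma 9 gives $R=\Omega(\ell_0)$ directly. So Lemma 10(a)–(c), the bound on enlargements and Lemma 12 remain valid. At least $T-J$ probes are quiet in a run with a wrong output, so the error probability is at most $2^{T}\pi_0^{T-J}\le\delta/2$.

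Since $u<\eta$, we have $\ln(1/\delta)\le(1+O(\eta))duE'(0)$. Hence $T\le(1+O(\eta))du/\mu_0+O(J)$. For the weak guarantee, this is the required bound. For the strong guarantee, use
$$\frac{du}{\mu_0}=\frac{du\,(1+E'(0))}m\le\frac{d\,(u+E(u))}m.\qquad■$$

# 5 Extensions

**The Hamming cube.** Hamming distance is squared Euclidean distance. Apply Theorem 13 with $\Delta=1$ and $c^2=1+\epsilon$, and use $\Phi(\delta)\le(\rho^{-2}-1)\ln(1/\delta)$. This gives the upper bounds in (2) for every $\delta>0$. Theorem 4 matches them when $\ln(1/\delta)\le d/K$. We have not determined the leading constant for the cube at smaller $\delta$.

**The $L_1$ norm and larger alphabets.** As in [15], unary and indicator encodings map $\{0,\dots,\Delta\}^d$, under the $L_1$ or the generalized Hamming distance, into a cube of dimension $O(d\Delta)$. They preserve distances up to scale. The bounds in (2) do not depend on the dimension, and cells can hold points in their original encoding. So the upper bounds carry over, under the assumptions of Theorem 13. Both spaces contain $\{0,1\}^d$, so the lower bounds carry over under the assumptions of Theorem 4.
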